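# NearMissOpt: Safe Exploration of Stochastic Dynamical Systems without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe exploration methods certify each experiment from data gathered at nearby states. When initial states or disturbances are random and high-dimensional, certification takes exponentially many experiments. We show that it is unnecessary. Under isoperimetric conditions on the noise, rare failures are preceded by near misses. Hence, with probability $1-\delta$, any learner that changes its controller slowly and retreats after a near miss never fails, however long it runs. This leads to NearMissOpt, a model-free algorithm that searches disconnected safe regions at a cost independent of the dimension. We prove a nearly matching lower bound for all learners. For noise with i.i.d. coordinates of law $\mu$, dimension-free safe learning is possible exactly when $\mu$ satisfies a Poincaré inequality and a tail condition that is automatic for bounded noise. The optimal dimension-free number of experiments for $M$ policies is
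$$\exp\Big(\Big(\frac{C_{\rm LS}(\mu)}{2r^2}+o(1)\Big)\ln^2\frac M\delta\Big),$$
where $C_{\rm LS}(\mu)$ is the log-Sobolev constant and $r$ is the safety margin in units of the noise.

**Keywords:** Safe learning, model-free learning, isoperimetry, minimax bounds.

## 1 Introduction

A robot that learns on its own hardware must improve its controller without ever crashing. GoSafeOpt [1] pursues three goals at once: no failures, search across disconnected safe regions, and scalability to high-dimensional states. It achieves the third through determinism. All experiments start from the same state, so new trajectories can pass close to recorded ones.

Real experiments differ in their initial states, loads and disturbances. If these vary independently in $s$ coordinates, two experiments lie at distance of order $\sqrt s$, and nearby data are almost never available. This paper determines when the three goals can still be met, and at what price.

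### 1.1 Related Work

SafeOpt [2, 3] grows a certified set of policy parameters around a safe seed. GoSafe [4] reaches disconnected regions by handing control to backup policies, which it learns on a grid of states. GoSafeOpt [1] replaces the grid by recorded trajectories. For random initial states, its authors suggest discretizing the support of their distribution [1, Section 4.1], which brings the grid back.

Model-based methods handle stochastic dynamics, with constraints on every trajectory [5] or on expected costs [6, 7]. Their guarantees involve the information gain of a kernel on the state space. For the usual nonparametric kernels, the resulting sample bounds grow exponentially with the dimension. Log-barrier methods [8] avoid the state space but constrain an expectation. The scenario approach [9] is independent of the noise dimension, but leaves a violation probability in each trial, which accumulates over time. Saligrama [10] shows that a safe learner can be locked out of the optimum when it must commit before evidence arrives. Our lower bound also uses commitment.

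Treating near misses as predictors of accidents is an old idea in safety engineering [11, 12]. We make it a worst-case guarantee through isoperimetry, drawing on the following work. Gozlan, Roberto and Samson [13] characterize dimension-free concentration by the Poincaré inequality. We adapt their central limit argument, and we use large deviations in the spirit of [14]. Barthe, Cattiaux and Roberto [15] derive dimension-free isoperimetry by tensorizing the functionals of [16], and we follow this route. Yu [17] relates the perimeter of small sets in product spaces to the optimal log-Sobolev constant. Lemmas 2 and 3 below give a fixed-radius counterpart for arbitrary laws.

### 1.2 Contributions

1. We give a rule that makes any learner safe over an unlimited lifetime. It needs no model and no record of visited states (Theorem 1).
2. We combine the rule with backup policies to search disconnected safe regions with sublinear regret (Theorem 2).
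3. We show that, for every noise law, one isoperimetric quantity governs the minimax cost. The lower bound covers learners that know the dynamics and monitor the full state (Theorem 3).
4. For i.i.d. noise coordinates, we characterize when the cost is bounded uniformly in the dimension, and we find its exact exponent (Theorem 4).

To our knowledge, these are the first zero-failure guarantees for general Lipschitz stochastic systems whose cost does not depend on the dimension.

| | No failed trajectory | Random trajectories | Disconnected regions | Free of state dimension |
|---|:-:|:-:|:-:|:-:|
| GoSafe [4] | ✓ | ✗ | ✓ | ✗ |
| GoSafeOpt [1] | ✓ | ✗ | ✓ | ✓ |
| SageDynX [5] | ✓ | ✓ | ✗ | ✗ |
| Log barriers [8] | ✗ | ✓ | ✗ | ✓ |
| NearMissOpt | ✓ | ✓ | ✓ | ✓ |

*Table 1: Guarantees of safe exploration methods, each under its own assumptions.*

## 2 Problem Setting

We consider the unknown system
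$$\dot x(t)=z(t,x(t),u(t),\omega),\qquad x(0)=x_0(\omega),\qquad 0\le t\le H\Delta t,$$
whose state may have any dimension. The noise $\omega\in\mathbb R^s$ collects everything that is random in an experiment. Each experiment draws it afresh from a law $\rho$, independently of the past.

Feedback policies $u=\pi^a(x)$ are indexed by $\mathcal A=\{a_0,\dots,a_M\}$. A *schedule* $w\in\mathcal A^H$ applies policy $w_k$ during the $k$-th sampling period. We identify each policy with its constant schedule. The *handover* $(a,k,b)$ is the schedule that applies $a$ for $k$ periods and $b$ afterwards.

An experiment yields a return $F\in[0,1]$, which is a function of the trajectory. We write $f(a)$ for the expected return of $a$. The experiment *fails* if an unknown constraint function $\bar g(x(t))$ becomes negative. Several constraints are merged by taking their minimum. The *margin* of a schedule is
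$$g(w,\omega)=\min_t\bar g(x(t)).$$
A schedule is *$\epsilon$-safe* if $g(w,\omega)>\epsilon$ for $\rho$-almost every $\omega$.

### 2.1 Assumptions

The constants $\epsilon,L,\eta,\xi$ below are known. As usual, learning starts from a safe seed.

**Assumption 1.** The policy $a_0$ is $\epsilon$-safe.

Small changes in the noise or the schedule have small effects.

**Assumption 2.** For each schedule $w$, the function $g(w,\cdot)$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 3.** Certain known pairs of schedules are *neighbors*, including all pairs that differ in at most one entry. Neighbors satisfy $|g(w,\omega)-g(w',\omega)|\le\eta$ for all $\omega$.

Suppose that $x_0$, $\bar g$ and the closed-loop vector fields are Lipschitz, and that the fields of any two policies differ by a bounded amount. Grönwall's inequality then gives Assumptions 2 and 3 with constants that do not involve the dimension, and with $\eta=O(\Delta t)$ at fixed duration. Schedules with close parameters may be declared neighbors as well.

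**Assumption 4.** After each experiment, the learner observes $F$ and a reading $y$ that differs from the margin by at most $\xi$. The errors may be adversarial.

This differs from the sub-Gaussian errors of [1]. Proposition 2 shows that a change is necessary. Throughout, we assume $0<\eta<\epsilon-2\xi$ and put
$$r=\frac{\epsilon-2\xi}{L},\qquad r'=r-\frac\eta L .$$

**Definition 1.** A learner is *$\delta$-safe* if, on every system satisfying Assumptions 1–4, the probability that any of its infinitely many experiments fails is at most $\delta$.

The designer chooses a family $\mathcal W$ of schedules that contains $\mathcal A$, for example all handovers.

**Definition 2.** A policy is *reachable* if a chain of neighboring $\epsilon$-safe schedules in $\mathcal W$ joins it to $a_0$. Let $f^*$ be the largest expected return of a reachable policy. The *regret* is $\mathrm{Reg}_n=nf^*-\sum_{i\le n}\mathbb E F_i$.

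Our goal is a $\delta$-safe learner with small regret.

## 3 Preliminaries

### 3.1 Functional Inequalities

Let $C_b^\infty$ denote the bounded smooth functions with bounded derivatives. The Poincaré constant $C_{\rm P}(\rho)$ and the log-Sobolev constant $C_{\rm LS}(\rho)$ are the best constants in
$$\mathrm{Var}(\varphi)\le C_{\rm P}\,\mathbb E|\nabla\varphi|^2,\qquad \mathrm{Ent}(\varphi^2)\le 2C_{\rm LS}\,\mathbb E|\nabla\varphi|^2\qquad(\varphi\in C_b^\infty).$$
They are infinite if no such constants exist. Here $\mathrm{Ent}(U)=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$.

We use two known facts. First, $C_{\rm LS}(\mu^{\otimes s})\le C_{\rm LS}(\mu)$ [18, Chapter 5]. Second, for a product measure, a bounded $U\ge0$ and $\beta\in(1,2]$,
$$\mathbb EU^\beta-(\mathbb EU)^\beta\le\sum_{i=1}^s\mathbb E\big[\mathbb E_iU^\beta-(\mathbb E_iU)^\beta\big],\tag{1}$$
where $\mathbb E_i$ integrates over coordinate $i$ only [16].

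### 3.2 The Near-Miss Number

For a Borel set $A$, let $A^r=\{\omega: d(\omega,A)\le r\}$. If a schedule fails on $A$, its margin is visibly small on all of $A^r$. We measure how rare $A^r$ can be while failures still make up more than a fraction $\alpha$ of it.

**Definition 3.** For $r>0$ and $\alpha\in(0,1)$, the *near-miss number* of $\rho$ is
$$N_\rho(r,\alpha)=\sup\big\{1/\rho(A^r):\ \rho(A)>\alpha\,\rho(A^r)\big\}\in[1,\infty].$$
For a law $\mu$ on $\mathbb R$, let $N^\infty_\mu(r,\alpha)=\sup_sN_{\mu^{\otimes s}}(r,\alpha)$.

The near-miss number is nonincreasing in both arguments. It equals $1$ for deterministic systems.

## 4 NearMissOpt

### 4.1 The Algorithm

An experiment is a *near miss* if $y\le\epsilon-\xi$. Failures count as near misses. An $\epsilon$-safe schedule almost surely causes none. A *streak* is a sequence of consecutive experiments without a near miss.

Fix a budget $J\ge1$ of near misses and set
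$$\alpha=\frac{\delta}{2J},\qquad m=\Big\lceil\ln\frac1\alpha\cdot\min\Big\{N_\rho(r',\alpha),\ \frac{N_\rho(r,\alpha)}{\alpha}\Big\}\Big\rceil.\tag{2}$$
Theorems 1 and 2 assume that $m$ is finite. They also hold for any larger integer $m$, so an upper bound on $N_\rho$ is all that must be known about $\rho$.

**Definition 4.** The seed $a_0$ is always *admissible*. Another schedule $w$ is admissible if fewer than $J$ near misses have occurred and some streak so far contains $m$ experiments that ran neighbors of $w$.

NearMissOpt runs only admissible schedules. It first expands a set $S$ of cleared schedules. It then optimizes over the cleared policies with upper confidence bounds [19], while continuing to watch for near misses.

**Algorithm 1 (NearMissOpt).** Take $J=|\mathcal W|$ and $m$ from (2).

1. Run $a_0$ for $m$ experiments and set $S=\{a_0\}$.
2. *Expansion.* While some untried $w\in\mathcal W$ has a neighbor in $S$, run $w$ for $m$ experiments, stopping at the first near miss. If there is none, add $w$ to $S$.
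3. *Optimization.* In each later experiment $i$, run the policy $a\in S\cap\mathcal A$ that maximizes $\hat f(a)+\sqrt{\ln(2|\mathcal A|i^3)/(2n_a)}$. Here $n_a$ counts the earlier runs of $a$, and $\hat f(a)$ is their mean return. After a near miss, remove $a$ from $S$.

Moving to nearby parameters explores locally, as in SafeOpt. Delaying a handover by one period explores globally. The handovers take the place of the state-triggered backups of [1, 4].

### 4.2 Theoretical Results

Longer proofs are in Appendix A.

#### 4.2.1 Safety Guarantees

**Theorem 1.** Every learner that selects an admissible schedule before each experiment is $\delta$-safe.

The learner may well run policies that can fail. The theorem shows that, with high probability, it runs out of near misses or abandons them first.

#### 4.2.2 Optimality Guarantees

**Theorem 2.** NearMissOpt is $\delta$-safe. Almost surely, after at most $m|\mathcal W|$ experiments, $S$ contains every reachable policy and keeps it forever. For all $n$,
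$$\mathrm{Reg}_n\le m|\mathcal W|+2+\sqrt{8|\mathcal A|\,n\ln(2|\mathcal A|n^3)} .$$

Reachability does not require a safe path in parameter space.

**Proposition 1.** Let $b$ be reachable, let $a$ be $\epsilon$-safe, and let $\mathcal W$ contain the handovers from $a$ to $b$. Suppose that, almost surely, $b$ keeps $\bar g$ above $\epsilon$ when it takes over from $a$ at any sampling time. Then $a$ is reachable.

*Proof.* The schedules $b=(a,0,b),(a,1,b),\dots,(a,H,b)=a$ are $\epsilon$-safe, and consecutive ones differ in at most one entry. ∎

In particular, $f^*$ is the global optimum over $\epsilon$-safe policies whenever an optimal one has a reachable backup.

#### 4.2.3 Lower Bounds

We now compare with arbitrary learners. They may know the dynamics and the return function, observe the full state, read $\bar g(x(t))$ with error at most $\xi$ at all times, and choose any causal input.

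From here to the end of Section 4.2, let $\mathcal W$ consist of the $MH+1$ handovers to $a_0$, and let neighbors be the schedules that differ in at most one entry. Fix an accuracy $\zeta$ and assume
$$M\ge8,\quad 0<\delta<\tfrac18,\quad 0<\zeta<\tfrac12,\quad \xi>0,\quad H>1+4\epsilon/\eta.\tag{3}$$
Some lower bound on $H$ is needed, because all schedules are safe if $H\eta\le\epsilon$.

**Definition 5.** The *minimax learning time* $n^*(\rho)$ is the least $n_0$ for which some $\delta$-safe learner has $\mathrm{Reg}_n\le\zeta n$ for all $n\ge n_0$ and all systems satisfying Assumptions 1–4. It is infinite if there is no such $n_0$. For a law $\mu$ on $\mathbb R$, let $n^*_\infty(\mu)=\sup_s n^*(\mu^{\otimes s})$.

**Theorem 3.** There is a universal constant $C$ such that, for every $\rho$,
$$\frac M8\,N_\rho\Big(r,\frac{64\delta}M\Big)\le n^*(\rho)\le C\,\frac{MH}{\zeta}\ln\frac{MH}\delta\;N_\rho\Big(r',\frac{\delta}{4MH}\Big)+C\,\frac M{\zeta^2}\ln\frac M\zeta .$$
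The resulting bound $n^*_\infty(\mu)\ge\frac M8N^\infty_\mu(r,64\delta/M)$ remains true if the noise enters only through the initial state, which the learner observes before acting.

#### 4.2.4 Dimension-Free Guarantees

We say that $\mu$ has *rapid tails* if, for every $v>0$, as $t\to\infty$,
$$\mu([t+v,\infty))=o\big(\mu([t,\infty))\big),\qquad \mu((-\infty,-t-v])=o\big(\mu((-\infty,-t])\big).$$
Laws of bounded support have rapid tails. Our main result is the following.

**Theorem 4.** Let $\mu$ be a probability measure on $\mathbb R$.

1. The time $n^*_\infty(\mu)$ is finite for all choices of the constants if and only if $C_{\rm P}(\mu)<\infty$ and $\mu$ has rapid tails. If $C_{\rm P}(\mu)=\infty$, it is infinite for every choice.
2. As $M/\delta\to\infty$ with the other constants fixed,
$$\frac{\ln n^*_\infty(\mu)}{\ln^2(M/\delta)}\longrightarrow\frac{C_{\rm LS}(\mu)\,L^2}{2(\epsilon-2\xi)^2}\in[0,\infty].$$

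NearMissOpt attains the upper bounds. Both statements also hold when the noise enters only through an observed initial state.

Thus the dimension can be removed from the cost. For nondegenerate noise, however, the cost cannot then be polynomial in $M$, even at constant $\delta$.

Two features of our setting are essential.

**Proposition 2.** Suppose that $\mu$ is not a point mass.

1. If we require $\delta=0$, then $n^*(\mu^{\otimes s})$ grows at least exponentially in $s$.
2. If the only reading of the margin is one value $g+\mathcal N(0,\sigma^2)$ per experiment, with $\sigma>0$, then $n^*_\infty(\mu)=\infty$.

A learner is $0$-safe if it runs only experiments that are safe for every system consistent with its data. Under our assumptions, the first statement therefore rules out dimension-free learning by certification.

### 4.3 Practical Modifications

The proof of Theorem 1 uses neither the finiteness of $\mathcal A$ nor the structure of schedules. It therefore protects other learning methods too, such as policy gradients on a neural network.

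**Corollary 1.** Let $\mathcal A\subseteq\mathbb R^d$. Suppose that Assumptions 1, 2 and 4 hold for constant schedules and that $g(\cdot,\omega)$ is $L_a$-Lipschitz. Consider a learner that first runs $a_0$ for $m$ experiments and then changes its parameter by at most $\eta/(mL_a)$ between experiments. It starts over after each near miss, and stays at $a_0$ after the $J$-th. Every such learner is $\delta$-safe.

*Proof.* Call two parameters neighbors if they are within distance $\eta/L_a$. Each parameter other than $a_0$ is then a neighbor of the previous $m$ parameters, whose experiments form a streak. ∎

This speed limit does not depend on $d$.

## 5 Examples

For $\rho=\mathcal N(0,\sigma^2I_s)$, Gaussian isoperimetry [20] states that $\Phi^{-1}(\rho(A^r))\ge\Phi^{-1}(\rho(A))+r/\sigma$, with equality for half-spaces. Here $\Phi$ is the standard normal distribution function. The ratio $\Phi(t-r/\sigma)/\Phi(t)$ increases in $t$, so in every dimension
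$$N_\rho(r,\alpha)=1/\Phi(t),\qquad\text{where }\Phi(t-r/\sigma)=\alpha\,\Phi(t).$$
For $r'=5\sigma$, $|\mathcal W|=5000$ and $\delta=0.01$, we get $\alpha=10^{-6}$ and $N_\rho(r',\alpha)<2$. Hence 28 runs per schedule keep the lifetime probability of a failure at most one percent.

| Law $\mu$ of one coordinate | $n^*_\infty(\mu)$ |
|---|---|
| $\mathcal N(0,\sigma^2)$ | finite, with limit $\sigma^2/(2r^2)$ in Theorem 4 |
| Uniform on an interval of length $b$ | finite, with limit $b^2/(2\pi^2r^2)$ |
| Density $\propto e^{-\lvert x\rvert^p}$, $1<p<2$ | finite, with limit $\infty$ |
| Density $\frac12e^{-\lvert x\rvert}$ | infinite once $64\delta/M<e^{-r}$ |
| Disconnected support, such as $\pm1$ noise | always infinite |

*Table 2: Consequences of Theorems 3 and 4. See [18] for the functional inequalities. The fourth row follows by testing half-lines.*

## 6 Conclusion

Safe exploration does not have to cover the state space. Its cost is governed by how reliably near misses precede failures. For i.i.d. noise coordinates, the Poincaré inequality and the tails decide whether this cost is dimension-free, and the log-Sobolev constant gives its exact exponent.

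The guarantee applies to the learner rather than to a frozen policy, so monitoring must continue during deployment. Optimality is relative to the reachable policies. We do not claim that this set is maximal, or that it includes everything GoSafeOpt can find on a deterministic system. Noise that is correlated across experiments, and validation on hardware, are left for future work.

## Appendix A. Proofs of Theoretical Results

### A.1 Safety Guarantees

**Proof of Theorem 1.** Let $\mathcal F_{n-1}$ contain everything that precedes the draw of $\omega_n$, including the chosen schedule $w_n$. Let $q_n$ be the conditional probability, given $\mathcal F_{n-1}$, that experiment $n$ is a near miss. Let $T_j$ be the time of the $j$-th near miss, with $T_0=0$ and $T_j=\infty$ if there is none. Put $A_w=\{\omega:g(w,\omega)<0\}$.

By Assumption 2, $g(w,\cdot)\le Lr=\epsilon-2\xi$ on $A_w^r$. If $w'$ is a neighbor of $w$, then $g(w',\cdot)\le Lr'+\eta=\epsilon-2\xi$ on $A_w^{r'}$. Such a margin forces a near miss. Therefore
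$$q_n\ge\rho(A_{w_n}^r),\qquad q_n\ge\rho(A_w^{r'})\ \text{ for every neighbor $w$ of $w_n$}.\tag{4}$$
Call $w$ *abrupt* if $\rho(A_w)>\alpha\rho(A_w^r)$.

*Schedules that are not abrupt.* By (4), such a schedule fails in experiment $n$ with conditional probability at most $\alpha q_n$. After time $T_J$, only $a_0$ is run, and it almost surely never fails. Since $\{n\le T_J\}\in\mathcal F_{n-1}$, the probability that a schedule that is not abrupt ever fails is at most
$$\alpha\sum_n\mathbb E\big[\mathbf 1\{n\le T_J\}\,q_n\big]=\alpha\,\mathbb E[\text{number of near misses up to }T_J]\le\alpha J .$$

*Abrupt schedules.* Let $w$ be abrupt, so that $w\neq a_0$. We have $\rho(A_w)>\alpha\rho(A_w^{r'})$, and hence $\rho(A_w^{r'})\ge1/N_\rho(r',\alpha)$. We also have
$$\rho(A_w^{r'})\ge\rho(A_w)>\alpha\rho(A_w^r)\ge\alpha/N_\rho(r,\alpha).$$
By (2), $m\,\rho(A_w^{r'})\ge\ln(1/\alpha)$. So if any abrupt schedule becomes admissible, (4) shows that some streak before $T_J$ has $\sum_i q_i\ge\ln(1/\alpha)$.

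For $0\le j<J$, on the event $T_j<\infty$, define
$$Z_k=\mathbf 1\{T_{j+1}>T_j+k\}\exp\Big(\sum_{i=T_j+1}^{T_j+k}q_i\Big).$$
Since $(1-q)e^q\le1$, this is a nonnegative supermartingale for $(\mathcal F_{T_j+k})_k$, with $Z_0=1$. By Ville's inequality, it reaches $1/\alpha$ with probability at most $\alpha$. A union bound over $j$ shows that an abrupt schedule ever becomes admissible with probability at most $\alpha J$.

The total failure probability is at most $2\alpha J=\delta$. ∎

### A.2 Optimality Guarantees

**Proof of Theorem 2.** Almost surely, each near miss permanently discards a different schedule other than $a_0$, so fewer than $J$ occur. Every member of $S$ has completed a streak of length $m$ and is its own neighbor. All schedules run are therefore admissible, and Theorem 1 gives safety.

Steps 1 and 2 take at most $m|\mathcal W|$ experiments. Almost surely, $\epsilon$-safe schedules cause no near miss. By induction along the chains of Definition 2, all reachable policies enter $S$ and are never removed.

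Let $\lambda_i=\ln(2|\mathcal A|i^3)$. The successive returns of each policy are i.i.d. Apply Hoeffding's inequality with a union bound over $a$ and $n_a\le i$. Except with probability $i^{-2}$, all estimates used in experiment $i$ satisfy $|\hat f(a)-f(a)|\le\sqrt{\lambda_i/(2n_a)}$. An optimal reachable policy is always available in Step 3, so the chosen $a$ then satisfies $f^*-f(a)\le\sqrt{2\lambda_n/n_a}$.

By Cauchy–Schwarz, the values $n_a^{-1/2}$ of the chosen policies sum to at most $2\sqrt{|\mathcal A|n}$. Together with $\sum_i i^{-2}\le2$, this gives the regret bound. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.** Theorem 2 with $|\mathcal W|=MH+1$ gives
$$n^*(\rho)=O\Big(\frac{MHm}{\zeta}+\frac M{\zeta^2}\ln\frac M\zeta\Big).\tag{5}$$
The upper bound follows from (2).

For the lower bound, fix $A$ with $\rho(A)>(64\delta/M)\rho(A^r)$. For $\gamma>0$, let $q=\rho(A^{r+2\gamma/L})$, which decreases to $\rho(A^r)$ as $\gamma\to0$. Take $\gamma$ so small that
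$$\rho(A)>64\delta q/M,\qquad 4(\epsilon+2\gamma)/(H-1)\le\eta .$$
Put $c=\epsilon+\gamma$ and $n=\lfloor M/(8q)\rfloor$. As $M\ge8$, we have $n\ge M/(16q)$, and so $n\rho(A)/4>\delta$.

*Step 1: the systems.* Rescale time so that $\Delta t=1$. Inputs lie in the simplex $\{u\in\mathbb R_{\ge0}^M:\sum_ju_j\le1\}$, with $\pi^{a_0}=0$ and $\pi^{a_j}=e_j$. The state $(\tau,p,v)\in\mathbb R\times\mathbb R^M\times\mathbb R^s$ starts at zero and obeys
$$\dot\tau=1,\qquad \dot p=\frac{u}{H-1}\,\mathbf 1\{t<H-1\},\qquad \dot v=2\omega\,\mathbf 1\{H-1\le t<H-\tfrac12\}.$$
The return is $F=\sum_j(4p_j(H)-3)_+$. Define three functions with values in $[-\gamma,c]$:

- $\psi(v)=\min\{c,\ L\,d(v,A)-\gamma\}$;
- $\theta$ equals $c$ on $[0,\frac12]$ and $-\gamma$ on $[\frac34,1]$, and is linear in between;
- $\chi$ equals $c$ on $[0,H-\frac12]$ and then falls linearly to $-\gamma$ at $H$.

For $E\subseteq\{1,\dots,M\}$, system $E$ has the constraint
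$$\bar g(\tau,p,v)=\max\Big\{\psi(v),\ \theta\big(\max_{j\in E}p_j\big),\ \chi(\tau)\Big\},$$
where $\max\emptyset=0$. From now on, $p$ denotes $p(H)$. The margin is
$$g=\max\Big\{\psi(\omega),\ \theta\big(\max_{j\in E}p_j\big)\Big\}.$$
Assumptions 1 and 2 are immediate. Changing one entry of a schedule changes each $p_j$ by at most $1/(H-1)$, and $\theta$ is $4(\epsilon+2\gamma)$-Lipschitz. This gives Assumption 3.

The sensor reports $Q(\bar g)$, where $Q$ maps each of the cells $[c-2\xi,c]$, $[c-4\xi,c-2\xi),\dots$ to its midpoint. This gives Assumption 4. Since $Q$ is nondecreasing, the reading at time $t$ is $\max\{Q(g),Q(\chi(t))\}$. In particular, it is constant for as long as the input has any effect.

An experiment thus amounts to choosing $p$ in the simplex and then observing $\omega$ and $Q(g)$. Given $p$ and $E$, both $Q(g)$ and the occurrence of a failure are determined by the *label*
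$$\big(Q(\psi(\omega)),\ \mathbf 1\{\psi(\omega)<0\}\big),$$
which takes finitely many values.

*Step 2: low regret forces a failure.* Let $E_0=\{1,\dots,M\}$ and $E_j=E_0\setminus\{j\}$. In system $E_j$, all handovers from $a_j$ to $a_0$ have margin $c>\epsilon$. Hence $f^*=f(a_j)=1$. Suppose that a learner has $\mathrm{Reg}_n\le n/2$ on each of $E_1,\dots,E_M$.

Run it on all these systems and on $E_0$ with the same noise and the same internal randomness. For a given $p$, the readings in $E_0$ and $E_j$ can differ only if $p_j>\frac12$ and $\psi(\omega)<c-2\xi$. Let $D_j$ be the event that this happens during the first $n$ experiments on $E_0$. In each experiment, the first condition holds for at most one $j$, and the second has probability at most $q$. Thus $\sum_j\mathbb P(D_j)\le nq\le M/8$, and some $j$ has $\mathbb P(D_j)\le\frac18$.

Outside $D_j$, the runs on $E_0$ and $E_j$ have the same actions. On $E_0$, therefore,
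$$\sum_{i\le n}\mathbb P(F_i>0)\ge\sum_{i\le n}\mathbb EF_i\ge\frac{3n}8 .\tag{6}$$
If $F_i>0$, then $\max_jp_j>\frac34$, and the experiment fails whenever $\psi(\omega_i)<0$. This event has probability at least $\rho(A)$ and is independent of $p$ and of the past.

Let $P$ be the probability of a failure within $n$ experiments on $E_0$. Summing over the time of the first failure gives
$$P\ge\rho(A)\sum_{i\le n}\big(\mathbb P(F_i>0)-P\big)\ge n\rho(A)\big(\tfrac38-P\big).$$
Consequently,
$$P\ge\min\{\tfrac18,\ n\rho(A)/4\}>\delta.\tag{7}$$
The learner is not $\delta$-safe. Hence $n^*(\rho)\ge n+1>M/(8q)$. Now let $\gamma\to0$ and take the supremum over $A$.

*Step 3: observed initial states.* Let $\rho=\mu^{\otimes s}$, and keep $A$, $\gamma$ and $n$. Take noise $(\omega^1,\dots,\omega^B)\sim\mu^{\otimes sB}$ consisting of $B$ blocks. Let $v(0)$ equal this noise and let $\dot v=0$. In the constraint, replace $\psi(v)$ by $\psi(v^b)$ for a hidden block index $b$. Guarantees that hold for every $b$ also hold when $b$ is drawn uniformly, once and for all.

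Each block has a sequence of labels over the first $n$ experiments. These $B$ sequences are i.i.d. and lie in a finite set that does not depend on $B$. Given all $n$ initial states, the label sequence of block $b$ is distributed according to their empirical distribution. By the law of large numbers, this distribution converges to the true one in expected total variation as $B\to\infty$.

Up to an error $o(1)$ in total variation, the relevant labels are therefore i.i.d. and independent of all observed initial states. Step 2 applies to this idealized experiment, because the current label is again independent of $p$ and of the past. In it, a $\delta$-safe learner with $\mathrm{Reg}_n\le\zeta n$ would have regret at most $(\zeta+o(1))n\le n/2$ and failure probability at most $\delta+o(1)$. For large $B$, this contradicts (7). ∎

### A.4 Bounds on the Near-Miss Number

In Lemmas 1–6, $r>0$ and $\alpha\in(0,1)$ are arbitrary.

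**Lemma 1.** For nonempty $A\subseteq\mathbb R^s$ and $\ell>1/r$, there is $h\in C_b^\infty$ with $\mathbf 1_A\le h\le\mathbf 1_{A^r}$ and $|\nabla h|\le\ell\,\mathbf 1_{A^r}$.

*Proof.* Let $t=(r-1/\ell)/2$. The $\ell$-Lipschitz function $\min\{1,\ell(r-t-d(\cdot,A))_+\}$ equals $1$ where $d(\cdot,A)\le t$ and $0$ where $d(\cdot,A)\ge r-t$. Convolve it with a smooth density supported in the ball of radius $t$. ∎

The next bound does not require independent coordinates.

**Lemma 2.** For every $\rho$ and every $K>0$,
$$\ln N_\rho(r,\alpha)\le\frac{2C_{\rm LS}(\rho)}{r^2}\Big(1+\frac1K\Big)^2\ln^2\Big(1+\frac K{\sqrt\alpha}\Big).$$

*Proof.* Let $q=\rho(A^r)$ and suppose that $\rho(A)>\alpha q$. Take $h$ from Lemma 1, and put $\lambda=\ln(1+K/\sqrt\alpha)$ and $\varphi=e^{\lambda h}-1$. Then
$$\|\varphi\|_2\ge K\sqrt q,\qquad|\nabla\varphi|\le\lambda\ell(\varphi+\mathbf 1_{A^r}).$$
Since $\varphi$ vanishes outside $A^r$, Jensen's inequality gives $\mathrm{Ent}(\varphi^2)\ge\|\varphi\|_2^2\ln(1/q)$. Hence
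$$\|\varphi\|_2^2\ln\frac1q\le2C_{\rm LS}\lambda^2\ell^2\big(\|\varphi\|_2+\sqrt q\big)^2\le2C_{\rm LS}\lambda^2\ell^2\Big(1+\frac1K\Big)^2\|\varphi\|_2^2 .$$
Let $\ell\to1/r$. ∎

For lower bounds, we use level sets of sums. Given $\varphi\in C_b^\infty(\mathbb R)$ and $I>0$, write
$$\Sigma(\omega)=\sum_{i\le s}\varphi(\omega_i),\qquad G=\Big\{\omega:\sum_{i\le s}\varphi'(\omega_i)^2\le sI\Big\},$$
where $\omega_i$ now denotes a coordinate. By Taylor's theorem,
$$A\subseteq G\cap\{\Sigma\ge b\}\quad\Longrightarrow\quad A^r\subseteq\big\{\Sigma\ge b-r\sqrt{sI}-\tfrac12r^2\|\varphi''\|_\infty\big\}.\tag{8}$$

**Lemma 3.** As $\alpha\to0$, we have $\ln N_\mu^\infty(r,\alpha)/\ln^2(1/\alpha)\to C_{\rm LS}(\mu)/(2r^2)$.

*Proof.* The upper bound follows from tensorization and Lemma 2 with $K=\ln(1/\alpha)$.

For the lower bound, let $0<c<C_{\rm LS}(\mu)$. There is $u\in C_b^\infty$ with $\mathrm{Ent}(u^2)>2c\int u'^2\,d\mu$. After adding a small constant to $u^2$ and rescaling, we may assume that $u=e^{\varphi/2}$, where $\varphi\in C_b^\infty$ and $\nu=e^\varphi\mu$ is a probability measure. Put $D=\int\varphi\,d\nu$. The inequality reads $D>\frac c2\int\varphi'^2\,d\nu$, so we can choose $I>\int\varphi'^2\,d\nu$ with $D>cI/2$. Since $D>0$, the function $\varphi$ has positive variance under $\nu$.

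For $t>0$, let $A=G\cap\{sD\le\Sigma\le sD+t\sqrt s\}$. By the law of large numbers and the central limit theorem, $\nu^{\otimes s}(A)$ has a positive limit. Using $\mu^{\otimes s}=e^{-\Sigma}\nu^{\otimes s}$ and (8), we find a constant $c_1$ such that, for large $s$,
$$\mu^{\otimes s}(A)\ge e^{-sD-t\sqrt s-c_1},\qquad \mu^{\otimes s}(A^r)\le e^{-sD+r\sqrt{sI}+c_1}.$$
Let $s$ be the largest integer with $(r\sqrt I+t)\sqrt s+2c_1<\ln(1/\alpha)$. Then $A$ qualifies in Definition 3, and
$$\ln N^\infty_\mu(r,\alpha)\ge sD-O(\sqrt s)=(1+o(1))\frac{D\ln^2(1/\alpha)}{(r\sqrt I+t)^2}.$$
Let $t\to0$, use $D/I>c/2$, and let $c\to C_{\rm LS}(\mu)$. ∎

**Lemma 4.** If $C_{\rm P}(\mu)=\infty$, then $N^\infty_\mu(r,\alpha)=\infty$.

*Proof.* Suppose that $\varphi$ has mean $0$ and variance $1$ under $\mu$, and that $\int\varphi'^2\,d\mu<I$. Let $A=G\cap\{\Sigma\ge t\sqrt s\}$. The law of large numbers, the central limit theorem and (8) give
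$$\lim_s\mu^{\otimes s}(A)=\Phi(-t),\qquad\limsup_s\mu^{\otimes s}(A^r)\le\Phi(-t+r\sqrt I).\tag{9}$$
If $C_{\rm P}(\mu)=\infty$, such a $\varphi$ exists for every $I>0$. Given $t$, choose $I$ so that $\Phi(-t)>\alpha\Phi(-t+r\sqrt I)$. Then $N^\infty_\mu(r,\alpha)\ge\alpha/\Phi(-t)$. Let $t\to\infty$. ∎

**Lemma 5.** The law $\mu$ has rapid tails if and only if $N_\mu(r,\alpha)<\infty$ for all $r$ and $\alpha$.

*Proof.* If all these numbers are finite, applying Definition 3 to distant half-lines shows that the tails are rapid.

Conversely, choose $t_0>0$ such that $\mu([t+r,\infty))\le\alpha\mu([t,\infty))$ for $t\ge t_0$, and likewise on the left. By compactness, there is $c_0>0$ with $\mu([x-r,x+r])\ge c_0$ for all $x\in\operatorname{supp}\mu$ with $|x|\le t_0+r$.

Suppose that $\mu(A^r)<c_0$. We show that $\mu(A)\le\alpha\mu(A^r)$, and for this we may assume $A\subseteq\operatorname{supp}\mu$. Then $A$ misses $[-t_0-r,t_0+r]$. If $A_+=A\cap(0,\infty)$ is nonempty, let $x=\inf A_+$. The interval $[x-r,x)$ lies in $(A^r\setminus A)\cap(0,\infty)$, and its mass is at least
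$$(1/\alpha-1)\,\mu([x,\infty))\ge(1/\alpha-1)\,\mu(A_+).$$
So $\mu(A_+)\le\alpha\mu(A^r\cap(0,\infty))$. Adding the same bound on the left proves the claim. Hence $N_\mu(r,\alpha)\le1/c_0$. ∎

**Lemma 6.** If $C_{\rm P}(\mu)<\infty$ and $\mu$ has rapid tails, then $N^\infty_\mu(r,\alpha)<\infty$.

*Proof.* Put $\ell=2/r$, and choose $\kappa>0$ with $\kappa C_{\rm P}\ell^2\le\alpha/2$. Define
$$V_\beta(h)=\mathbb Eh^4-\big(\mathbb Eh^{4/\beta}\big)^\beta .$$
We first find $\beta\in(1,2]$ such that, under $\mu$,
$$V_\beta(h)\le\kappa\,\mathrm{Var}(h)\quad\text{for every $\ell$-Lipschitz }h:\mathbb R\to[0,1].\tag{10}$$
Choose $b\in(0,1)$ with $34b^2\le\kappa$. Let $q_0=\min\{\frac12,\,1/N_\mu(b/\ell,b^4)\}$, which is positive by Lemma 5.

*Case 1: $\mu(h>b)<q_0$.* Then $h$ has a median $h_0\le b$. The $(b/\ell)$-enlargement of $\{h>3b\}$ lies in $\{h\ge2b\}$, so its mass is below $q_0$. Definition 3 and Markov's inequality give
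$$\mu(h>3b)\le b^4\mu(h\ge2b)\le b^2\,\mathbb E(h-h_0)^2 .$$
Where $h\le3b$, we have $(h^2-h_0^2)^2\le16b^2(h-h_0)^2$. Since $\|h\|_{4/\beta}\ge\|h\|_2$, it follows for every $\beta\in(1,2]$ that
$$V_\beta(h)\le\mathrm{Var}(h^2)\le\mathbb E(h^2-h_0^2)^2\le17b^2\,\mathbb E(h-h_0)^2\le34b^2\,\mathrm{Var}(h).$$
The last step holds because a median lies within one standard deviation of the mean.

*Case 2: $\mu(h>b)\ge q_0$.* Let $U=h^{4/\beta}$, so that $b^4q_0\le\mathbb EU\le1$. Concavity of $x^{\beta-1}$ gives $x^\beta\le x\,(1+(\beta-1)(x-1))$ for $x\ge0$. Apply this to $x=U/\mathbb EU$, and note that $U$ is a $4$-Lipschitz function of $h$. We obtain
$$V_\beta(h)\le(\beta-1)(\mathbb EU)^{\beta-2}\,\mathrm{Var}(U)\le\frac{16(\beta-1)}{b^4q_0}\,\mathrm{Var}(h).$$
Thus (10) holds for $\beta$ close enough to $1$.

Now let $A\subseteq\mathbb R^s$ and $q=\mu^{\otimes s}(A^r)$, with $\mu^{\otimes s}(A)>\alpha q$. Take $h$ from Lemma 1. Hölder's inequality gives $(\mathbb Eh^{4/\beta})^\beta\le q^{\beta-1}\mathbb Eh^4$. Apply (1) to $h^{4/\beta}$, and then (10) and the Poincaré inequality in each coordinate. This yields
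$$(1-q^{\beta-1})\,\alpha q\le V_\beta(h)\le\kappa C_{\rm P}\,\mathbb E|\nabla h|^2\le\alpha q/2 .$$
Hence $1/q\le2^{1/(\beta-1)}$, whatever the dimension $s$. ∎

### A.5 Dimension-Free Guarantees

**Proof of Theorem 4.** If $C_{\rm P}(\mu)<\infty$ and the tails are rapid, Lemma 6 and Theorem 3 give $n^*_\infty(\mu)<\infty$. If $C_{\rm P}(\mu)=\infty$, Lemma 4 and Theorem 3 give $n^*_\infty(\mu)=\infty$ for every choice of the constants. If the tails are not rapid, Lemma 5 provides $r$ and $\alpha$ with $N_\mu(r,\alpha)=\infty$. Then $n^*_\infty(\mu)=\infty$ for all constants with this $r$ and with $64\delta/M\le\alpha$. This proves the first statement.

For the second, use (5) with the second term of the minimum in (2). Together with the lower bound of Theorem 3, this gives
$$\ln N^\infty_\mu\Big(r,\frac{64\delta}M\Big)\le\ln n^*_\infty(\mu)\le\ln N^\infty_\mu\Big(r,\frac\delta{4MH}\Big)+O\Big(\ln\frac M\delta\Big).$$
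Divide by $\ln^2(M/\delta)$ and apply Lemma 3 to both sides. The last part of Theorem 3 covers observed initial states. ∎

**Proof of Proposition 2.** For the first statement, let $A$ be a closed ball of radius $r$ with positive mass. A $0$-safe learner is $\delta$-safe for every $\delta$. Theorem 3 with $\delta\to0$ therefore gives a learning time of at least $M/(8\mu^{\otimes s}(A^r))$. By Markov's inequality,
$$\mu^{\otimes s}(A^r)\le e^{4r^2}\kappa^s,\qquad\kappa=\max_y\int e^{-(x-y)^2}\,d\mu(x)<1 .$$

For the second statement, we use the systems $E_0$ and $\emptyset$ from Step 3 of Section A.3. Fix $\gamma$ with $4(\epsilon+2\gamma)/(H-1)\le\eta$, and put $c=\epsilon+\gamma$ and $R=(c+\gamma)/L$. Then $\psi=c$ outside $A^R$.

Since $\mu$ is not a point mass, (9) applies with radius $R$ to some $\varphi$ and some finite $I$. Moreover, $\Phi(-t+R\sqrt I)^2/\Phi(-t)\to0$ as $t\to\infty$. So we can choose $\rho=\mu^{\otimes s}$ and $A$ such that $n=\lceil1/\rho(A)\rceil$ is arbitrarily large while $n\rho(A^R)^2$ is arbitrarily small.

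Round $\psi$ down to a finite grid containing $-\gamma$, $0$ and $c$, and use the rounded value as the label. This preserves failures. For a fine grid, it changes the law of the first $n$ experiments by arbitrarily little in total variation. As in Step 3, for large $B$ we may then treat the labels as i.i.d. and independent of the observed states.

On system $\emptyset$, every reading has law $\mathcal N(c,\sigma^2)$. On $E_0$, given the past and the action, the reading is a mixture of this law and, with weight at most $\rho(A^R)$, Gaussians with means in $[-\gamma,c]$. By convexity, its $\chi^2$-divergence from $\mathcal N(c,\sigma^2)$ is at most $\rho(A^R)^2e^{(c+\gamma)^2/\sigma^2}$. The same bound holds for the relative entropy. By the chain rule and Pinsker's inequality, the learner's first $n$ actions have nearly the same law on both systems.

If $\mathrm{Reg}_n\le\zeta n$ on system $\emptyset$, where $f^*=1$, then (6) holds on $E_0$. The calculation leading to (7) gives a failure probability of at least $\frac18$, up to the arbitrarily small approximation errors. This exceeds $\delta$. Hence $n^*_\infty(\mu)>n$ for arbitrarily large $n$. ∎
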